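# Superpolynomial Lower Bounds for Subspace Clustering with Nearly Isotropic Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard probabilistic model for a union of $K$ subspaces places a zero-mean Gaussian on each subspace. It has been open whether the subspaces can be found from unlabeled samples in time polynomial in $K$ and the dimension $n$. The known hard instances for Gaussian mixtures rely on nonzero means. We show that every statistical query algorithm needs $n^{\Omega(\sqrt{\log n}/\log\log n)}$ queries or inverse tolerance. This holds for $K\le n^{1.1}$ distinct hyperplanes, each carrying one Gaussian of condition number $1+o(1)$. If full-dimensional components are allowed, all weights can be inverse polynomial and the bound becomes $n^{\Omega(\log n/(\log\log n)^2)}$. For unrestricted algorithms, we show that learning zero-mean Gaussian mixtures is as hard as detecting sparse parities with noise. All three results come from one identity, which trades changes of variance along two separate directions for a positive mixture of covariances that couple them.

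## 1 Introduction

Face images, motion trajectories and textures are often described by a union of subspaces, one for each class. Arpit, Nwogu and Govindaraju [1] propose a dimensionality reduction for such data when the subspaces are independent and the labels are known. Their motivation is the cost of the clustering algorithms that are run afterwards. Behind this lies a more basic question: how expensive is it to find the subspaces when we have neither independence nor labels?

Sparse subspace clustering succeeds on uniformly distributed points when the subspaces have small affinity [2]. For arbitrary distinct subspaces with arbitrary zero-mean Gaussians, Anderson et al. [3] give an algorithm with running time $\mathrm{poly}(n)f(1/w_{\min})$. Here $w_{\min}$ is the least weight and $f$ is triply exponential. The best understood case is that of hyperplanes $y=\langle\beta_i,x\rangle$, that is, mixtures of linear regressions. When the covariance of $x$ depends on the component, the algorithm of [4] is exponential in $K$. When it is the identity in every component, a sequence of improvements [5, 6, 7] has led to a polynomial-time density estimator with no assumption on weights or separation [8].

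Lower bounds for Gaussian mixtures [9, 10, 11] hide a one-dimensional mixture that matches many moments of a standard Gaussian. With zero means, no nontrivial mixture matches even four moments. Anderson et al. [3] note this, observe that existing hardness results give no barrier for zero-mean mixtures, and ask what happens in that setting. The hardness result of [12] for subspace recovery concerns worst-case points.

In this paper we give, to our knowledge, the first superpolynomial lower bounds for zero-mean Gaussian mixtures. We first prove an identity for two directions (Theorem 1). It implies that small dependences among a few coordinates can be cancelled by adding zero-mean Gaussians with *positive* weights. We use this to show that statistical query algorithms cannot do Gaussian subspace clustering with $\mathrm{poly}(n,K)$ resources (Theorem 2). The hard instance is a noiseless mixture of regressions in which every covariance is within $1/\log n$ of the identity, so it lies just outside the case solved in [8]. We also give a stronger bound for mixtures with no small weights (Theorem 3) and a reduction from noisy parity (Theorem 4).

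## 2 Preliminaries

Let $\gamma$ be the standard Gaussian measure, in any dimension, and let $G_E=\mathcal N(0,I+E)$. We write $\|\cdot\|$ for the operator norm and $C,c$ for positive absolute constants. Throughout, $n$ is large and
$$\lambda=\log n,\qquad T=\lceil 2\lambda^2\rceil,\qquad \delta_0=1/(10\lambda),\qquad 2\le r\le\lambda,\qquad k\ge r .$$
Note that $2^{-T}\le n^{-\lambda}$.

**Definition 1** (Statistical queries [13]). An *SQ algorithm of cost $q$* adaptively chooses at most $q$ measurable functions $\varphi$ with values in $[-1,1]$. For each one it receives an adversarial estimate of $\mathbb E\varphi$ with error at most $1/q$. Its computation is unrestricted.

Let $\mathrm{He}_\alpha$ be the Hermite polynomials on $\mathbb R^k$, with generating function $e^{\langle u,x\rangle-|u|^2/2}$.

**Definition 2** (Interactions). Let $\mathcal F$ be the span of those $\mathrm{He}_\alpha$ that have even degree at most $2T$ and involve between $2$ and $r$ variables. For $f\in\mathcal F$ put $\psi_f(E)=\mathbb E_{G_E}f$.

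We have $D:=\dim\mathcal F\le(3kT)^r$. The generating function has mean $e^{u^\top Eu/2}$ under $G_E$. So if $f=\sum c_\alpha\mathrm{He}_\alpha$ and $R_{2j}$ is the degree-$2j$ part of $R(u)=\sum c_\alpha u^\alpha$, viewed as a symmetric tensor, then
$$\psi_f(E)=\sum_{j=1}^T(2j-1)!!\,\langle R_{2j},E^{\otimes j}\rangle. \tag{1}$$
This formula defines $\psi_f$ for every symmetric $E$. Its $j$th term is a linear function of the polynomial $(u^\top Eu)^j$. Also, $\psi_f(E)=0$ whenever $E$ is supported on a single coordinate.

We use the following standard facts.

**(F1) Markov's inequality** [14]. Let $P$ have degree at most $T$, with $|P|\le1$ on a fixed convex body in dimension at most three. Then its first derivatives are at most $CT^2$ on the body. Iterating gives $|P|\le e$ within distance $c/T^2$ of the body. It also follows that $\max|P|\le CT^4\int|P|$ on a fixed disc. In one variable, if $|P|\le1$ on $[-\rho,\rho]$, the $j$th coefficient of $P$ is at most $(T^2/\rho)^j/j!$ in absolute value.

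**(F2) Gaussians near $\gamma$.** If $\|\Delta\|_F\le1/4$, the degree-$2j$ Hermite part of $dG_\Delta/d\gamma$ has $L^2(\gamma)$ norm at most $\|\Delta\|_F^j$, by the generating function above. Hence the density has norm at most $2$, and its part of degree above $2T$ has norm at most $2^{-T}$. Two such Gaussians are within total variation distance $C\|\Delta-\Delta'\|_F$.

**(F3) Banach's theorem.** A symmetric multilinear form on a Euclidean space attains its norm at a tuple of equal unit vectors.

**(F4) Gauss–Legendre quadrature.** The $T$-point rule on $[0,1]$ has positive weights, is exact in degree $2T-1$, and has all its nodes at least $c/T^2$.

## 3 Proposed Approach

Our constructions rest on a property of any two directions. For vectors $p,q$ put
$$E_{p,q}(a,h)=a(pp^\top-qq^\top)+h(pq^\top+qp^\top).$$

**Theorem 1.** *Let $\phi$ be uniform on $[0,\pi]$. For every $\psi$ of the form (1),*
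$$\int_0^1\mathbb E_\phi\,\psi\Big(E_{p,q}\big(a,\sqrt{a(1-a)}\cos\phi\big)\Big)\frac{da}{a}=\int_0^1\big[\psi(s\,pp^\top)+\psi(-s\,qq^\top)\big]\frac{ds}{s}.$$

*Proof.* Put $X=\langle p,u\rangle$ and $Y=\langle q,u\rangle$. It suffices to show, for each $j\ge1$, that
$$\int_0^1\mathbb E_\phi\Big(a(X^2-Y^2)+2\sqrt{a(1-a)}\,XY\cos\phi\Big)^j\frac{da}a=\frac{X^{2j}+(-Y^2)^j}{j}.$$
We have $\mathbb E(2\cos\phi)^{2i}=\binom{2i}i$ and $\int_0^1a^{j-i-1}(1-a)^i\,da=(j-i-1)!\,i!/j!$. So the left side equals
$$\sum_{0\le i\le j/2}\frac{(j-i-1)!}{(j-2i)!\,i!}(X^2-Y^2)^{j-2i}(XY)^{2i}.$$
This is the coefficient of $s^j$ in $-\log\big(1-s(X^2-Y^2)-s^2X^2Y^2\big)$. The argument of the logarithm factors as $(1-sX^2)(1+sY^2)$, which gives the right side. $\square$

Geometrically, the right side averages over two segments of covariances, each of which changes the variance in one direction. The left side averages over a disc of covariances that correlate the two directions. For example, take $p=e_1$ and $q=e_2$. Almost every Gaussian on the left makes $x_1$ and $x_2$ dependent, yet all Hermite moments involving both variables cancel. The last step of the proof is Waring's formula for power sums. The related cones of sums of powers of quadratic forms were studied by Reznick [15].

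We can now state the main result. An algorithm *finds* a unit vector $v$ if it outputs a unit vector $w$ with $|\langle w,v\rangle|\ge1/2$.

**Theorem 2** (Distinct hyperplanes). *There is a random mixture of $K\le n^{1.1}$ zero-mean Gaussians on $\mathbb R^n\times\mathbb R$ with the following properties.*

1. *In component $i$, we have $x\sim\mathcal N(0,\Sigma_i)$ and $y=\langle\beta_i,x\rangle$, with $\beta_i\neq0$ and $\|\Sigma_i-I\|\le1/\log n$. The $n$ nonzero eigenvalues of the covariance of $(x,y)$ also lie within $1/\log n$ of $1$.*
2. *The $K$ hyperplanes are distinct, with pairwise angles at least $e^{-n}$.*
3. *An SQ algorithm of cost $n^{c\sqrt{\log n}/\log\log n}$ has probability $o(1)$ of finding even one of the vectors $\beta_i/|\beta_i|$. It has advantage $o(1)$ in distinguishing the mixture from a fixed distribution that has a density.*

The difficulty is not a lack of data. Almost surely, $n+1$ samples are linearly dependent only when they all come from one component. So exhaustive search over $\mathrm{poly}(n)$ samples recovers exactly every hyperplane of weight at least $n^{-2}$, and these carry all but $o(1)$ of the mass.

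Some weights in Theorem 2 may be superpolynomially small. The next result has no small weights, but it includes full-dimensional components, which play the role of Gaussian outliers.

**Theorem 3** (No small weights). *There is a random mixture of zero-mean Gaussians on $\mathbb R^n$ with all weights at least $n^{-1.1}$ and all nonzero covariance eigenvalues within $1/\log n$ of $1$, such that the following holds. At least an $n^{-0.1}$ fraction of the mass belongs to components supported on distinct hyperplanes, and the other components have full rank. An SQ algorithm of cost $n^{c\log n/(\log\log n)^2}$ has probability $o(1)$ of finding the normal of any of these hyperplanes.*

Before proving these theorems we need two lemmas. The first says that a lower bound on $\psi_f$ forces an upper bound. Put $M=\exp(C_0\log^2\lambda)$, where $C_0$ is a large constant.

**Lemma 1.** *For each $\delta>0$ there is a compact set $\mathcal C(\delta)$ of symmetric $k\times k$ matrices, each supported on at most $r$ coordinates and of norm at most $\delta$, with the following properties. It contains every symmetric matrix of norm at most $\delta/M$ supported on at most $r$ coordinates. Moreover, writing $\|f\|_\delta=\max_{\mathcal C(\delta)}|\psi_f|$, for all $f\in\mathcal F$ we have*
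$$\|f\|_\delta\le M\max_{\mathcal C(\delta)}(-\psi_f), \tag{2}$$
$$|\psi_f(E)|\le(2k)^r\|f\|_\delta\quad\text{if every entry of $E$ is at most $\delta/(Mr)$ in absolute value.} \tag{3}$$

*Proof.* The family of functions $\psi_f$ is invariant under scaling $E$, so take $\delta=1$. Let $m=\lceil\log_2r\rceil$ and $\rho_i=\frac12(C_1T)^{-i}$, with $C_1$ a large constant. Let $V_i$ be the set of vectors with at most $\min(2^i,r)$ nonzero entries and length at most $\rho_i$. The set $\mathcal C(1)$ consists of:

- the discs $\{E_{p,q}(a,h):h^2\le a(1-a)\}$, where $i<m$ and $p,q\in V_i$ together involve at most $r$ coordinates;
- all symmetric matrices on at most $r$ coordinates with norm at most $\rho_m^2/(2rT^2)$.

By homogeneity in $f$, it suffices for (2) to assume that $\psi=\psi_f\ge-1$ on this set and to show that $|\psi|\le M$ there. Put $b_i=1+\max_{p\in V_i}|\psi(\pm pp^\top)|$. Then $b_0=1$, because $\psi$ vanishes on matrices supported on one coordinate.

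*From segments to discs.* Consider a disc of level $i$. By (F1), the right side of Theorem 1 is at most $CT^2b_i$. Write the left side as $\int_0^1 g(a)\,da/a$. Here $g$ is a polynomial of degree at most $T$, with $g(0)=0$ and $g\ge-1$ on $[0,1]$. Using the nodes $a_j$ and weights $\omega_j$ of (F4),
$$\int_0^1(g+1)\,da\le\sum_j\omega_j\frac{g(a_j)+1}{a_j}=\int_0^1\frac{g(a)}a\,da+\sum_j\frac{\omega_j}{a_j}\le CT^2b_i .$$
For uniform $a$, the point $(a,\sqrt{a(1-a)}\cos\phi)$ has density at least $2/\pi$ on the disc. Since $\psi+1\ge0$, its $L^1$ norm on the disc is at most $CT^2b_i$. By (F1), $|\psi|\le CT^6b_i$ on the disc.

*From discs to new segments.* Let $w\in V_{i+1}$. Splitting its support, write $w=(p+q)/(C_1T)$ with $p,q\in V_i$. Apply the previous step to the pairs $(p,\beta q)$ for $\beta\in[1/2,1]$. It shows that
$$P(z_1,z_2,z_3)=\psi\big(z_1pp^\top+z_2(pq^\top+qp^\top)-z_3qq^\top\big)$$
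is bounded by $CT^6b_i$ on the convex body
$$\{0\le z_1\le\tfrac12,\ \ |z_2|\le z_1/2,\ \ z_1/4\le z_3\le z_1\}.$$
This body contains the origin, and $\pm ww^\top$ corresponds to $z=\pm(1,1,-1)/(C_1T)^2$. So (F1) gives $b_{i+1}\le CT^6b_i$. Hence $b_m\le(CT^6)^m$.

*From segments to balls.* Fix a set of $r$ coordinates. For a unit vector $w$ supported on it, (1) and (F1) give
$$(2j-1)!!\,|R_{2j}(w)|\le b_m(T^2/\rho_m^2)^j .$$
For $E$ supported on the same set, expand $E$ in its eigenvectors and apply (F3). The $j$th term of (1) is then at most $b_m(rT^2\|E\|/\rho_m^2)^j$. Thus $|\psi|\le b_m$ on the second part of $\mathcal C(1)$. All losses are $T^{O(m)}\le M$, which proves (2) and the containment.

For (3), write $f=\sum_Jf_J$, where $f_J$ collects the terms whose set of variables is exactly $J$. Let $E_{J'}$ be $E$ with all entries outside $J'\times J'$ set to zero. Then
$$\psi_{f_J}(E)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\psi_f(E_{J'}),$$
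and each $E_{J'}$ lies in $\mathcal C(\delta)$. There are at most $(2k)^r$ terms in all. $\square$

The second lemma uses (2) to realize arbitrary interactions with positive weights, none of them small. Its proof combines duality with Maurey's sampling argument.

**Lemma 2.** *Let $\Lambda$ be a linear functional on $\mathcal F$ with $|\Lambda(f)|\le b\|f\|_\delta$, where $b\ge1$. Then there are $E_i\in\mathcal C(\delta)$ and $w_i\ge1$ such that*
$$\Lambda(f)=\sum_iw_i\psi_f(E_i)\ \text{ for all }f\in\mathcal F,\qquad\sum_iw_i\le26\,bD^4M^3 .$$

*Proof.* Regard each $E\in\mathcal C(\delta)$ as the point $f\mapsto\psi_f(E)$ of $\mathcal F^*$. These points span $\mathcal F^*$, by (1) applied to matrices of rank one. Choose among them a basis $e_1,\dots,e_D$ of maximal volume. In this basis every point has coordinates in $[-1,1]$. The functional $\Lambda/b$ lies in the symmetric convex hull of the points, so $|\Lambda|_1\le bD$.

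By (2) and separation, the convex hull of the points contains every $\pm e_j/M$. Sample $4D^2M^2$ points from a convex combination representing $\pm e_j/M$. Their average is within $\ell_1$ distance $1/(2M)$ of it in expectation, and hence for some outcome. Let $\mathcal S$ be the union of these $2D$ samples, so $|\mathcal S|\le8D^3M^2$. Comparing support functions, $\operatorname{conv}\mathcal S$ contains the $\ell_1$ ball of radius $1/(2M)$.

Therefore $\Lambda-\sum_{e\in\mathcal S}e$ is a nonnegative combination of $\mathcal S$ of total weight at most $2MD(b+|\mathcal S|)$. Add $1$ to each weight. $\square$

### 3.1 Implementation

We first build a mixture on $k$ coordinates in which no $r$ coordinates interact. It carries a tiny random perturbation $\theta$, uniform on $[0,1]$. Without this, a single query could test membership in the union of all candidate hyperplanes. From now on, put
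$$\varepsilon=n^{-r/200}.$$

**Definition 3** (Hidden block). A family $(P_\theta)$ of distributions of $(x,y)\in\mathbb R^k\times\mathbb R$ is a *hidden block* if it satisfies the following conditions.

- **(H1)** Let $2\le|J|\le r$, and let $\varphi(x_J,y)\in[-1,1]$ have $\gamma$-mean zero in each $x_a$, $a\in J$, when the other arguments are fixed. Then $|\mathbb E_{P_\theta}\varphi|\le\varepsilon$ for all $\theta$.
- **(H2)** For all $a$ and $\theta$, the laws of $(x_a,y)$ under $P_\theta$ and $P_0$ are within total variation distance $\varepsilon$.
- **(H3)** For some probability measure $\omega$ on $\mathbb R$, the average $\mathbb E_\theta P_\theta$ is at most $\varepsilon^{-10}\gamma\otimes\omega$ plus a measure of mass $\varepsilon$.

Fix any unit vector $v\in\mathbb R^k$ whose entries have absolute values in $[1/(2\sqrt k),2/\sqrt k]$. We begin with the simpler construction, which does not use $y$.

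**Proposition 1.** *Let $r=\lfloor c\lambda/\log^2\lambda\rfloor$ and $k=\lceil4Mr/\delta_0\rceil$. There is a hidden block, with $y=0$, in which $P_0$ is a mixture of $\mathcal N(0,I-vv^\top)$ and Gaussians $G_E$ with $E\in\mathcal C(\delta_0)$. All weights are at least $n^{-0.1}$. The law $P_\theta$ is obtained by multiplying $x_1$ by $1+\varepsilon^2\theta$ in the singular component.*

*Proof.* By (3), Lemma 2 applies to $\Lambda(f)=-\psi_f(-vv^\top)$ with $b=(2k)^r$. Let $P_0$ be proportional to
$$\mathcal N(0,I-vv^\top)+\sum_iw_iG_{E_i}.$$
Then $\mathbb E_{P_0}f=0$ for every $f\in\mathcal F$. The normalizing constant is $\exp(O(r\log^2\lambda))$, which is at most $n^{0.1}$ for small $c$.

In (H1) we may assume that $\varphi$ is even. Its Hermite part of degree at most $2T$ then lies in $\mathcal F$. The remainder contributes at most $2^{-T}$, by (F2) applied to the $J$-marginal of each component. The perturbation changes these marginals by $O(\varepsilon^2)$. This gives (H1) and (H2).

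For (H3), each $G_{E_i}$ is at most $\varepsilon^{-2}\gamma$ outside a set of mass $4\varepsilon^2$, by (F2). In the singular component, the law of $(x_2,\dots,x_k)$ is at most $\gamma/|v_1|$, and these coordinates determine $x_1$. Except with probability $O(\varepsilon^2)$, we have $\varepsilon^2\le|x_1|\le2\sqrt{\log(1/\varepsilon)}$. In that case $(1+\varepsilon^2\theta)x_1$ has conditional density at most $\varepsilon^{-4}$, on an interval where the density of $\gamma$ is at least $\varepsilon^3$. This gives (H3). $\square$

For Theorem 2, the cancelling Gaussians must lie on hyperplanes too. We give each one a response $y=\pm e^{\ell}\langle v,x\rangle$ with a random sign. If $\ell$ could be uniform on the whole line, $y$ would be independent of $x$. On a long interval a small dependence remains, and we cancel it by further components at larger and larger covariance scales. The argument is shortest in dual form.

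**Proposition 2.** *Let $r=\lfloor c\sqrt\lambda/\log\lambda\rfloor$, $\delta_i=\delta_0(2Mr)^{-i}$ and $k=\lceil16T^2/\delta_r\rceil$. There is a hidden block in which $P_\theta$ is a mixture of at most $n^{0.1}$ components*
$$x\sim G_{E_i},\qquad y=(1+\varepsilon^2\theta)\,\sigma_i\langle v,x\rangle .$$
*Here $\|E_i\|\le\delta_0$ and $|\sigma_i|\le\delta_0$. All $|\sigma_i|$, and all $|\sigma_i-\sigma_j|$ with $i\ne j$, are at least $e^{-\sqrt n}$.*

*Proof.* Put $L=n^{0.02}$, $H=2rL$, $t=\langle v,x\rangle$ and $\Omega=[-H,H]\times\bigcup_{i=0}^r\mathcal C(\delta_i)$. Since $\log k=O(r\log^2\lambda)$, for small $c$ we have $CM(3kT)^r\le n^{0.01}$.

*Step 1: conditioning on $t$.* We claim that for $0\le i<r$, $E\in\mathcal C(\delta_{i+1})$, $f\in\mathcal F$ and any square-integrable $h$,
$$|\mathbb E_{G_E}h(t)f(x)|\le e^2(2k)^r\,\big(\mathbb E_{G_E}h(t)^2\big)^{1/2}\,\|f\|_{\delta_i}. \tag{4}$$
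Let $\hat t$ be $t$ scaled to have variance one, and let $w=\mathbb E[\hat t x]$. The vector $w$ is a multiple of $(I+E)v$, and its entries are at most $4/\sqrt k$. Expand the even polynomial $\mathbb E[f\mid\hat t]$ as $\sum_jF_j\mathrm{He}_{2j}(\hat t)$. Changing the variance of $\hat t$ to $1+s$ gives the polynomial identity
$$\psi_f(E+s\,ww^\top)=\sum_j(2j-1)!!\,F_js^j .$$
For $|s|\le T^2$, the entries of $E+sww^\top$ are at most $2\delta_{i+1}=\delta_i/(Mr)$. So (3) and (F1) give
$$(2j-1)!!\,|F_j|\le(2k)^r\|f\|_{\delta_i}/j! .$$
The $L^2$ norm of $\mathrm{He}_{2j}$ is $\sqrt{(2j)!}\le2^j(2j-1)!!$. Summing over $j$ and applying Cauchy–Schwarz proves (4).

*Step 2: no test is large on every component.* Call a measurable family $(f_z)_{z\in\mathbb R}$ in $\mathcal F$ a *test* if $\|f_z\|_{L^2(\gamma)}\le1$ for all $z$. Put
$$\Psi(\ell,E)=\mathbb E_{G_E}f_{\ell+\log|t|}(x).$$
We claim that $\Psi\le\varepsilon/2$ somewhere on $\Omega$. Suppose not.

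Let $f^0=f$, and let $f^{i+1}_z$ be the average of $f^i$ over $[z-L,z+L]$. Each $f^i$ is a test, so $\|f^i_z\|_\delta\le2$ for $\delta\le\delta_0$, by (F2). Define $\Psi_i$ from $f^i$ in the same way as $\Psi$, and put
$$Z_i=\{z:|z|\le2(r-i)L\},\qquad m_i=\sup_{z\in Z_i}\|f^i_z\|_{\delta_i}.$$
For $z\in Z_i$ and $E\in\mathcal C(\delta_i)$, the number $\Psi_i(z,E)$ is an average of values of $\Psi$ on $\Omega$. It therefore exceeds $\varepsilon/2$.

Let $z\in Z_{i+1}$ and $E\in\mathcal C(\delta_{i+1})$. We have
$$f^{i+1}_{z+\log|t|}-f^{i+1}_z=\int_0^{\log|t|}\frac{f^i_{z+s+L}-f^i_{z+s-L}}{2L}\,ds .$$
A given $s$ lies between $0$ and $\log|t|$ with probability at most $Ce^{-|s|}$. Apply (4) to the indicator of this event and integrate over $s$. For $|s|\le L$, both points $z+s\pm L$ lie in $Z_i$. Hence
$$\big|\Psi_{i+1}(z,E)-\psi_{f^{i+1}_z}(E)\big|\le\frac{C(2k)^r}{L}\big(m_i+e^{-L/2}\big). \tag{5}$$
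Since $\Psi_{i+1}(z,E)>0$, this is a lower bound on $\psi_{f_z^{i+1}}$ throughout $\mathcal C(\delta_{i+1})$. Now (2) gives
$$m_{i+1}\le n^{-0.01}\big(m_i+e^{-L/2}\big),\qquad m_0\le2 .$$
Finally, use (5) with $i=r-1$, $z=0$ and $E=0$, where every $\psi_f$ vanishes. It gives $\Psi_r(0,0)\le3n^{-r/100}<\varepsilon/2$, a contradiction.

*Step 3: one mixture for all tests.* The tests form a symmetric convex set. Each $\Psi$ is continuous on the compact set $\Omega$, because the density of $\ell+\log|t|$, weighted by any fixed polynomial in $x$, depends continuously on $(\ell,E)$ in $L^1$. By the minimax theorem, there is a probability measure $\mu$ on $\Omega$ with $|\int\Psi\,d\mu|\le\varepsilon/2$ for every test.

Draw $(\ell,E)\sim\mu$ and $x\sim G_E$, and put $y=\pm e^\ell t$ with a fair sign. This law is even in $x$ and in $y$ separately, so we may assume the same of $\varphi$ in (H1). The parts of degree at most $2T$ of the functions $\varphi(\cdot,e^z)$ form a test. For each $(\ell,E)$, the pair $(x_J,t)$ has law $G_\Delta$ with $\|\Delta\|_F=o(1)$. So by (F2), the remainder of $\varphi$ contributes at most $2^{-T}$. Thus $|\mathbb E\varphi|\le\varepsilon/2+2^{-T}$.

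*Step 4: finitely many distinct components.* Cut $[-H,H]$ into $O(H)$ intervals of length at most $1/100$. On the interval with left end $\ell_0$, every component gives $(x_J,e^{-\ell_0}y)$ a law $G_\Delta$ with $\|\Delta\|_F\le1/4$. By Carathéodory's theorem, we can replace this part of $\mu$ by at most $k^r(2T+1)^{r+1}+1$ atoms while keeping its mass and all moments of these vectors up to degree $2T$, for all $|J|\le r$. By (F2), the law of each $(x_J,y)$ changes by $O(2^{-T})$. Counting both signs, there are now at most $n^{0.1}$ components.

Move the atoms' values of $\ell$ to distinct multiples of $\varepsilon^3$, each by at most $\varepsilon^2$. Then multiply $y$ by $1+\varepsilon^2\theta$. These operations change the marginals by $O(\varepsilon^2)$, so (H1) and (H2) hold.

For (H3), let $\omega$ give $y$ a fair sign and make $\log|y|$ uniform on $[-2H,2H]$. Outside an event of probability $O(\varepsilon^2)$, the law of $x$ is at most $\varepsilon^{-2}\gamma$ and $\log|y|$ lies in this interval. Given $x$ and the component, the randomness of $\theta$ gives $\log|y|$ a density of at most $2\varepsilon^{-2}$. This proves (H3).

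Lastly, multiply $y$ by $\delta_0e^{-H-1}$ and rescale $\omega$ accordingly. This preserves (H1)–(H3) and gives the stated bounds on the $\sigma_i$. $\square$

### 3.2 Justification

We now conceal many copies of a hidden block among $n$ coordinates. The method of hiding a low-dimensional distribution comes from [9]. Singular distributions are treated, by a different argument, in [16].

Let $N=\lfloor n/k\rfloor$, and arrange $kN$ of the coordinates in $k$ rows of length $N$. Permute each row independently and uniformly, and call the collection of permutations $\pi$. The columns give a secret partition into $N$ *groups* of $k$ coordinates. To sample from $\mathcal D_{\pi,\theta}$, choose a uniform group $A$, draw $(x_A,y)\sim P_\theta$, and fill the other coordinates with independent standard Gaussians.

In both propositions, $r\to\infty$, $k/r\to\infty$, $(2k)^r\le n^{0.1}$ and $N\ge n^{0.9}$.

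**Proposition 3.** *For every query $\varphi$ there is a number $a(\varphi)$, independent of $\pi$ and $\theta$, such that*
$$\mathbb E_{\pi,\theta}\big|\mathbb E_{\mathcal D_{\pi,\theta}}\varphi-a(\varphi)\big|\le n\varepsilon .$$

*Proof.* Let $\varphi^S$ be obtained by integrating the coordinates of $x$ outside $S$ against $\gamma$. Define the Hoeffding components
$$\varphi_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\varphi^{S'} .$$
They are defined pointwise, satisfy $|\varphi_S|\le2^{|S|}$, have mean zero in each $x_a$ with $a\in S$, and are orthogonal in $L^2(\gamma\otimes\omega)$. Given the group $A$, the mean of $\varphi$ is $\sum_{S\subseteq A}\mathbb E_{P_\theta}\varphi_S$. We split this sum by the size of $S$.

Each coordinate in the array belongs to exactly one group, and its position in the block is fixed by its row. So the terms with $|S|\le1$, averaged over the groups, do not depend on $\pi$. Let $a(\varphi)$ be this average at $\theta=0$. By (H2), changing $\theta$ changes it by $O(k\varepsilon)$.

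By (H1), the terms with $2\le|S|\le r$ contribute at most $(2k)^r\varepsilon$.

Let $g_A$ be the sum of the $\varphi_S$ with $S\subseteq A$ and $|S|>r$. It equals $\varphi^A$ minus the lower terms, so $|g_A|\le3(2k)^r$. A fixed $S$ lies in the random group $A$ with probability at most $N^{-|S|}$. By orthogonality,
$$\mathbb E_A\|g_A\|^2_{L^2(\gamma\otimes\omega)}\le N^{-r}.$$
Since $\theta$ is independent of $A$, (H3) and Cauchy–Schwarz give
$$\mathbb E_{A,\theta}\,\mathbb E_{P_\theta}|g_A|\le\varepsilon^{-5}N^{-r/2}+3(2k)^r\varepsilon\le4(2k)^r\varepsilon .$$
The three errors add up to less than $n\varepsilon$. $\square$

**Proof of Theorems 2 and 3.** Take $\mathcal D_{\pi,\theta}$, built from Proposition 2 for Theorem 2 and from Proposition 1 for Theorem 3. The bounds on the number of components, the weights and the angles follow from the propositions, since different groups have disjoint supports. In Theorem 2, the nonzero eigenvalues of the joint covariance are those of $\Sigma_i^{1/2}(I+\beta_i\beta_i^\top)\Sigma_i^{1/2}$, and they lie within $3\delta_0$ of $1$.

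Put $q=\varepsilon^{-1/3}=n^{r/600}$, and fix the random bits of an algorithm of cost $q$. Run it with the answers $a(\varphi)$. Its queries and its output $w$ are then independent of $(\pi,\theta)$. By Proposition 3, Markov's inequality and a union bound, all these answers are valid except with probability $q^2n\varepsilon=o(1)$. They are also valid for the fixed distribution $\mathbb E_{\pi,\theta}\mathcal D_{\pi,\theta}$, which has a density. This proves the claim about distinguishing.

Each vector to be found is supported on one group and has entries at most $3/\sqrt k$. Let $B$ be the set of coordinates where $|w_i|\ge1/(12\sqrt k)$, so $|B|\le144k$. Coordinates outside $B$ contribute at most $1/4$ to the inner product. If the group meets $B$ in fewer than $r$ coordinates, these contribute at most $3\sqrt{r/k}<1/4$. The probability that some group meets $B$ in at least $r$ coordinates is at most $N(144k/N)^r=o(1)$. $\square$

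Lower bounds in restricted models need care for noiseless data. Low-degree predictions can fail for subspace recovery [17], and lattice reduction can defeat SQ bounds [18]. Our bounds cover all bounded queries, and they allow $v$ to have generic real entries, so they do not rely on an integer relation among the coordinates. They remain statements about the SQ model. The next result applies to all algorithms.

### 3.3 Complexity

In the *$r$-sparse noisy parity* problem we receive uniform vectors $s\in\{\pm1\}^n$ with labels. Either the labels are independent fair signs, or each equals $\prod_{a\in A}s_a$ with probability $(1+\rho)/2$. Here $A$ is an unknown set of size $r$ and $\rho\in(0,1)$ is a constant. We must decide which case holds. The best known algorithms take time $n^{\Theta(r)}$ [19].

Let $\mathcal M_n$ be the class of zero-mean Gaussian mixtures on $\mathbb R^n$ whose weights are at least $n^{-1.1}$ and whose covariances satisfy $\|\Sigma_i-I\|\le1/\log n$ and $\|\Sigma_i-I\|_F\le1/4$.

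**Theorem 4.** *There is an explicit $\mathcal D_0\in\mathcal M_n$ with the following property. Suppose an algorithm running in time $\tau\le n^{(\log n)/2}$ distinguishes $\mathcal D_0$ from every member of $\mathcal M_n$ at total variation distance at least $n^{-2}$ from it. Then $r$-sparse noisy parity can be solved in time $\tau\cdot n^{O(1)}$ for every even $r$ with $2\le r\le c\log n/(\log\log n)^2$. The exponent $O(1)$ does not depend on $r$.*

*Proof.* Put $\eta=(\delta_0/(MrT^2))^{1/2}$. Keep the examples with label $+1$. For each coordinate, draw $g_a\sim\gamma$ and set $x_a=\pm g_a$ with probabilities $(1\pm s_a\sin\eta g_a)/2$. With random labels, the law $Q$ of $x$ is $\gamma$. With a planted parity,
$$\frac{dQ}{d\gamma}=1+\rho\prod_{a\in A}\sin(\eta x_a).$$
Let $z_0,\dots,z_T$ be the Chebyshev nodes of $[-\delta_0,\delta_0]$. Their Lagrange polynomials are bounded by $2$ on this interval. Put $G_{a,j}=\mathcal N(0,I+z_je_ae_a^\top)$ and $\bar W=n^{0.05}$. The reduction outputs samples from
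$$\frac1Z\Big(Q+3\bar W\sum_{a=1}^n\sum_{j=0}^TG_{a,j}\Big),\qquad Z=1+3\bar Wn(T+1)\le n^{1.1}. \tag{6}$$
Let $\mathcal D_0$ be this distribution for $Q=\gamma$. In the planted case, its distance from $\mathcal D_0$ is at least $\rho(\eta/2)^r/(2Z)\ge2n^{-2}$ for small $c$. It remains to show that (6) is then within $O(2^{-T})$ of $\mathcal M_n$, since $\tau$ samples cannot detect such a difference.

Take $k=r$ and identify the block with $A$. For $\xi\in\{\pm\eta\}^A$ and $|z|\le T^2$, the matrix $z\xi\xi^\top$ lies in $\mathcal C(\delta_0)$. By (1) and (F1), $|R_{2j}(\xi)|\le\|f\|_{\delta_0}/j!$ for every $f\in\mathcal F$. Therefore
$$\big|\mathbb E_\gamma f(x)e^{\mathrm i\langle\xi,x\rangle}\big|=e^{-|\xi|^2/2}|R(\mathrm i\xi)|\le e\|f\|_{\delta_0}.$$
The product of sines is an average of these exponentials with coefficients of modulus one. So $|\mathbb E_Qf|\le e\|f\|_{\delta_0}$. Lemma 2 gives $\mathbb E_Qf=\sum_iw_i\psi_f(E_i)$ on $\mathcal F$, with $w_i\ge1$ and $W=\sum_iw_i\le\bar W$.

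For $a\in A$, interpolation gives numbers $|c_{a,j}|\le2W$ such that
$$\sum_iw_i\,p\big((E_i)_{aa}\big)=\sum_jc_{a,j}\,p(z_j)$$
for every polynomial $p$ of degree at most $T$. Put $c_{a,j}=0$ for $a\notin A$. Then
$$\frac1Z\Big(\sum_iw_iG_{E_i}+\sum_{a,j}(3\bar W-c_{a,j})G_{a,j}+\big(1+(r-1)W\big)\gamma\Big) \tag{7}$$
has total mass one and belongs to $\mathcal M_n$.

The Hermite moments of (6) and (7) agree up to degree $2T$. Those of odd degree vanish, because $r$ is even. Those in one variable agree by the choice of the $c_{a,j}$. Those in several variables vanish unless all the variables lie in $A$, and then they agree by the choice of the $w_i$. Above degree $2T$, each Gaussian density has norm at most $2^{-T}$ by (F2). The same holds for $Q$, since the degree-$j$ part of $e^{\mathrm i\langle\xi,x\rangle}$ has norm at most $|\xi|^j$. Thus (6) and (7) are within $O(2^{-T})$. $\square$

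A learner that returns an efficiently evaluable density within distance $n^{-2}/4$ gives such a distinguisher, because we can estimate its distance from $\mathcal D_0$ by sampling. So a learner for zero-mean mixtures that is polynomial in the dimension, the inverse weights and the inverse accuracy would solve sparse noisy parity in one fixed polynomial time, for every even constant $r$.

If noisy parity needs time $n^{\Omega(r)}$ in the range of Theorem 4, the resulting exponent is optimal for $\mathcal M_n$ up to a factor $O((\log\log n)^2)$. Indeed, by (F2), the Hermite coefficients of degree $O(\log n)$ determine a member of $\mathcal M_n$ to any fixed inverse polynomial accuracy, and they can all be estimated in time $n^{O(\log n)}$.

## 4 Conclusion

We showed that statistical query algorithms need superpolynomial resources in $n$ and $K$ to find a union of subspaces from Gaussian data. This is so even when the subspaces are distinct hyperplanes and each Gaussian is almost isotropic (Theorem 2). For general zero-mean mixtures, the bound holds with no small weights (Theorem 3), and learning is as hard as sparse noisy parity (Theorem 4). The reason is that variance changes in single coordinates can disguise dependence among many coordinates (Theorem 1).

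One case remains open. Theorem 2 allows very small weights and angles, while Theorems 3 and 4 use overlapping components. None of them rules out a running time polynomial in $n$ and $1/w_{\min}$ when every component lies on a different subspace.

## References

[1] D. Arpit, I. Nwogu, V. Govindaraju. Dimensionality reduction with subspace structure preservation. NIPS 2014. arXiv:1412.2404.

[2] M. Soltanolkotabi, E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.

[3] P. Anderson, M. Bafna, R.-D. Buhai, P. K. Kothari, D. Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.

[4] Y. Li, Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. COLT 2018.

[5] S. Chen, J. Li, Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. STOC 2020.

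[6] I. Diakonikolas, D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.

[7] I. Diakonikolas, D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. FOCS 2025.

[8] Y. Cao, H. Qi, H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[9] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[10] I. Diakonikolas, D. M. Kane, T. Pittas, N. Zarifis. SQ lower bounds for learning mixtures of separated and bounded covariance Gaussians. COLT 2023.

[11] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.

[12] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.

[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

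[14] D. R. Wilhelmsen. A Markov inequality in several dimensions. *Journal of Approximation Theory*, 1974.

[15] B. Reznick. Blenders. In *Notions of Positivity and the Geometry of Polynomials*, Birkhäuser, 2011.

[16] I. Diakonikolas, D. M. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS 2023.

[17] H. Jia, A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

[18] I. Zadik, M. J. Song, A. S. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.

[19] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.
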